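# A Short Proof of Convergence for the Iterative Trace Ratio Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative trace ratio algorithm of Wang, Yan, Xu, Tang and Huang maximizes $\mathrm{Tr}(V^TAV)/\mathrm{Tr}(V^TBV)$ subject to $V^TV=I$, where $A$ is symmetric and $B$ is positive definite. Their main theorem says that the values increase to the global optimum and that the projection matrices converge to a maximizer. We give a short proof without point-to-set map theory. One classical inequality settles the values, and passing to the limit in the two conditions that define an iterate settles the matrices. The second step needs consistent column signs and, like the original proof, uniqueness of the iterate at the optimal value. We then remove the uniqueness assumption. With an explicit rule for choosing eigenvectors, the matrices converge and the values converge quadratically, whatever the eigenvalue multiplicities. Examples show that the matrices need not converge if no convention is imposed.

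## 1. Introduction

Many methods of dimensionality reduction look for a projection that makes one measure of scatter large relative to another, which leads to a trace ratio problem. Wang et al. [1] solve it through a sequence of trace difference problems, each followed by a reshaping of the basis. Their Theorem-1 has two parts. The values $\lambda_n$ increase to the global optimum. The matrices $V_n$ satisfy $\|V_n-V_{n-1}\|\to0$, and their limit is a global maximizer.

The proof in [1] treats the matrices first, using Meyer's theorem on strictly monotonic point-to-set maps [2], and obtains optimality of the values last. Later analyses [3][4][5][6] concern values, subspaces and accumulation points, rather than the sequence of reshaped matrices.

We start from the values, for which a one-line estimate from fractional programming is available [7][8][3]. Its consequence is that every accumulation point of $V_n$ is something the algorithm could output at the optimal value. The proof in [1] takes this output to be unique, and under that premise, with consistent signs, convergence follows at once (Theorem-1).

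Only part of that premise is stated as a hypothesis in [1], and the signs are not discussed there. So that nothing rests on an unstated assumption, we also prove the full conclusion with no uniqueness or spectral hypothesis, for one explicit choice of the decompositions that [1] leaves unspecified (Theorem-2). Both proofs are self-contained.

Section 2 formulates the problem and Section 3 describes the iteration. Section 4 contains the short proof. Section 5 treats repeated eigenvalues and discusses earlier work. Section 6 gives two examples, and Section 7 concludes.

## 2. Formulations: Trace Ratio and Trace Difference

Let $A$ and $B$ be real symmetric $m\times m$ matrices with $B$ positive definite, and let $1\le d\le m$. In [1] they are the matrices $S_p^u$ and $S_t^u$ obtained by removing the null space of $S_t$. We do not need $A$ to be semidefinite. All norms are Frobenius norms.

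On the compact set $\mathcal O=\{V\in\mathbb R^{m\times d}:V^TV=I_d\}$, put

$$b(V)=\mathrm{Tr}(V^TBV)>0,\qquad J(V)=\frac{\mathrm{Tr}(V^TAV)}{b(V)},\qquad \lambda_*=\max_{\mathcal O}J .$$

The trace difference with parameter $\lambda$ is

$$g_\lambda(V)=\mathrm{Tr}[V^T(A-\lambda B)V]=b(V)\,(J(V)-\lambda).\tag{1}$$

Thus $g_{\lambda_*}\le0$, with equality exactly at the maximizers of $J$.

**Remark.** By Ky Fan's principle [9], $V$ maximizes $g_\lambda$ exactly when its range is spanned by $d$ leading eigenvectors of $A-\lambda B$. To recall why, let this matrix have eigenvalues $\mu_1\ge\dots\ge\mu_m$ and orthonormal eigenvectors $u_i$. The numbers $p_i=\|V^Tu_i\|^2\in[0,1]$ sum to $d$, so

$$\sum_{i\le d}\mu_i-g_\lambda(V)=\sum_{i\le d}(\mu_i-\mu_d)(1-p_i)+\sum_{i>d}(\mu_d-\mu_i)p_i\ \ge 0 .$$

Equality holds exactly when the range of $V$ contains every $u_i$ with $\mu_i>\mu_d$ and is orthogonal to every $u_i$ with $\mu_i<\mu_d$.

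## 3. Iterative Solution of the Trace Ratio Problem

We state the procedure of [1] without its stopping test, since the theorem concerns the infinite sequence.

**Algorithm 1.** Take any $V_0\in\mathcal O$. For $n=1,2,\dots$:

1. Set $\lambda_n=J(V_{n-1})$.
2. Let $U_n\in\mathcal O$ consist of $d$ leading eigenvectors of $A-\lambda_nB$, and set $P_n=U_nU_n^T$.
3. Obtain $V_n\in\mathcal O$ from a thin singular value decomposition $P_nBP_n=V_n\Lambda_nV_n^T$, with the singular values in nonincreasing order.

Call $V\in\mathcal O$ a *solution at $\lambda$* if

- **(i)** $V$ maximizes $g_\lambda$ over $\mathcal O$, and
- **(ii)** $V^TBV$ is diagonal with nonincreasing diagonal entries.

The possible outputs $V_n$ are exactly the solutions at $\lambda_n$. Indeed, $P_nBP_n$ has the same range as $P_n$ because $B$ is positive definite, and every orthonormal basis $V$ of that range satisfies $P_nBP_n=V(V^TBV)V^T$. So (i) describes step 2 and (ii) describes step 3.

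Changing the sign of a column turns one solution into another. We say that the *signs are aligned* if each column of $V_n$ has nonnegative inner product with the same column of $V_{n-1}$. This can always be arranged in step 3.

## 4. Proof of Convergence to the Global Optimum

### 4.1. Monotonic increase of $\lambda_n$ to the optimum

Write $e_n=\lambda_*-\lambda_n\ge0$ and $\theta=\min_{\mathcal O}b\,/\max_{\mathcal O}b\in(0,1]$.

**Lemma-1** (cf. [8][3]). *In every run of Algorithm 1, $e_{n+1}\le(1-\theta)e_n$. Hence $\lambda_n$ is nondecreasing and tends to $\lambda_*$.*

**Proof.** Let $V_*$ be any maximizer of $J$. By (i), $g_{\lambda_n}(V_n)\ge g_{\lambda_n}(V_*)$. By (1), this reads

$$b(V_n)\,(e_n-e_{n+1})\ \ge\ b(V_*)\,e_n.\tag{2}$$

Divide by $b(V_n)$. ∎

### 4.2. Convergence of $V_n$

The premise that we take from [1] is the following.

> **(U)** The solution at $\lambda_*$ is unique up to the signs of its columns.

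It is the step "$X=Y$" in the proof of Lemma-3 of [1], with signs allowed for. There the range is fixed by a footnote that excludes repeated eigenvalues of $A-\lambda_*B$, and the reshaping is taken to fix the basis. The latter is correct, up to signs, when the $d$ singular values are distinct.

**Theorem-1.** *In every run of Algorithm 1, $\lambda_n$ increases monotonically to $\lambda_*$, and every accumulation point of $V_n$ is a global maximizer of $J$. If (U) holds and the signs are aligned, then $V_n$ converges to a global maximizer, and in particular $\|V_n-V_{n-1}\|\to0$.*

**Proof.** Lemma-1 gives the claim about $\lambda_n$. If $V$ is an accumulation point of $V_n$, then $J(V)=\lim\lambda_{n+1}=\lambda_*$. By (1), $V$ satisfies (i) at $\lambda_*$. It also satisfies (ii), which is a closed condition. So $V$ is a solution at $\lambda_*$.

Now assume (U) and aligned signs. Fix $k$, and let $v_n$ be the $k$-th column of $V_n$. Since $\mathcal O$ is compact, the accumulation points of $v_n$ lie in a single pair $\{v,-v\}$. Hence $s_nv_n\to v$ for suitable signs $s_n$. Then $s_ns_{n-1}\,v_n^Tv_{n-1}\to1$, while $v_n^Tv_{n-1}\ge0$. So $s_n$ is eventually constant, and $v_n$ converges. ∎

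## 5. Extension and Discussion

### 5.1. Extension to Repeated Eigenvalues

When (U) fails, the algorithm must break ties. We fix a rule for doing so, which makes $V_n$ a function of the single number $e_n$. Since $e_n$ tends to zero from above, we only need that function to have a one-sided limit.

For a symmetric $m\times m$ matrix $H$, list the orthogonal projectors $\Pi_1,\dots,\Pi_r$ onto its eigenspaces by decreasing eigenvalue. Apply Gram–Schmidt to the columns of $[\Pi_1,\dots,\Pi_r]$ from left to right, skipping zero residuals. Let $E(H)\in\mathcal O$ consist of the first $d$ vectors obtained. These are leading eigenvectors of $H$, because distinct eigenspaces are orthogonal. For a simple eigenvalue, the rule just makes the first nonzero entry of the eigenvector positive.

Since $P_nBP_n$ is positive semidefinite of rank $d$, a valid way to carry out steps 2 and 3 is

$$U_n=E(A-\lambda_nB),\qquad V_n=E(P_nBP_n).\tag{3}$$

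This rule replaces sign alignment.

Below, *analytic* means given by a convergent real power series near $t=0$. An analytic scalar, vector or matrix function that is not identically zero has the form $t^kG(t)$, with $G$ analytic and $G(0)\ne0$. The next lemma is a one-sided form of Rellich's theorem [10]. We prove it in full, adapting the classical reduction argument [11, Ch. II].

**Lemma-2.** *If $H(t)$ is symmetric and analytic, then $E(H(t))$ agrees with an analytic function for all small $t>0$.*

**Proof.** *Eigenspaces.* Near $t=0$, write $I=\Pi_1(t)+\dots+\Pi_r(t)$, where the $\Pi_j$ are nonzero analytic orthogonal projectors that have mutually orthogonal ranges and commute with $H$. Their ranks are constant by continuity. The value $r=1$ is possible and always $r\le m$, so we may take $r$ maximal. Put $h_j=\mathrm{Tr}(H\Pi_j)/\mathrm{Tr}\,\Pi_j$. We claim that $H\Pi_j=h_j\Pi_j$.

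If not, then $(H-h_jI)\Pi_j=t^kG(t)$ with $G(0)\neq0$. The matrix $G$ is symmetric, has trace zero, commutes with $H$, and satisfies $\Pi_jG=G$. These properties are clear for $t\ne0$ and hold at $t=0$ by continuity. In particular, $G(0)$ has both positive and negative eigenvalues. Take a circle $\Gamma$ in the open right half-plane enclosing the positive ones, and set

$$Q(t)=\frac1{2\pi i}\oint_\Gamma (zI-G(t))^{-1}\,dz .$$

The integrand is analytic in $t$, uniformly for $z\in\Gamma$, so $Q$ is analytic. Diagonalizing $G(t)$ shows that $Q(t)$ is the orthogonal projector onto the sum of its eigenspaces with eigenvalues inside $\Gamma$. Hence $Q$ commutes with $H$, and its range lies in that of $G$, and so in that of $\Pi_j$. Also $Q(0)$ is neither $0$ nor $\Pi_j(0)$, because $G(0)$ has eigenvalues of both signs. Replacing $\Pi_j$ by $Q$ and $\Pi_j-Q$ contradicts the maximality of $r$. This proves the claim.

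*Order.* Each $h_i-h_j$ either vanishes identically or has a fixed nonzero sign for small $t>0$. After merging and reordering, the $\Pi_j(t)$ are therefore the projectors in the definition of $E(H(t))$ for all small $t>0$.

*Basis.* Suppose that the Gram–Schmidt vectors found so far agree with analytic functions for small $t>0$. Then so does the next residual. If that function vanishes identically, the column is skipped. Otherwise it is $t^kw(t)$ with $w(0)\ne0$, and for small $t>0$ its normalization is the analytic function $w(t)/\|w(t)\|$. Induction over the finitely many columns finishes the proof. ∎

**Theorem-2.** *Let $A$ be symmetric, $B$ positive definite and $V_0\in\mathcal O$ arbitrary, and run Algorithm 1 with rule (3). Then $\lambda_n$ increases monotonically to $\lambda_*$, and $V_n$ converges to a global maximizer $V_\infty$ of $J$. In particular, $\|V_n-V_{n-1}\|\to0$. Moreover, $\|V_n-V_\infty\|=O(e_n)$ and $e_{n+1}=O(e_n^2)$.*

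**Proof.** By Lemma-1, $e_n$ decreases to $0$. If some $e_N=0$, then $\lambda_n=\lambda_*$ for all $n\ge N$, and by (3) the sequence $V_n$ is constant from then on.

Otherwise every $e_n$ is positive. Apply Lemma-2 to $A-\lambda_*B+tB$ to get an analytic function $U(t)$. Apply it again to $U(t)U(t)^TB\,U(t)U(t)^T$ to get an analytic function $V(t)$. For large $n$,

$$V_n=V(e_n)=V(0)+O(e_n).$$

In both cases $V_n$ has a limit $V_\infty\in\mathcal O$ with $\|V_n-V_\infty\|=O(e_n)$, and $J(V_\infty)=\lim\lambda_{n+1}=\lambda_*$. Finally, (2) with $V_*=V_\infty$ gives

$$e_{n+1}\le\frac{b(V_n)-b(V_\infty)}{b(V_n)}\,e_n=O(e_n^2).\qquad∎$$

### 5.2. Discussion

**Relationship with the original proof.** The algorithm and the theorem are due to Wang et al. [1], as is the idea of using the reshaping to single out one maximizer. Our proof differs in three ways.

First, [1] introduces a restricted state space, proves strict monotonicity on it, and quotes Meyer's theorem. Section 4 needs none of these steps.

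Second, that route requires the state space to be compact and the iteration map to be closed. In [1], compactness is attributed to continuity of the map $\lambda_n\mapsto V_n$, with the details omitted. Section 4 uses no continuity of the iteration, only that $J$ is continuous and that condition (ii) is closed.

Third, $\|V_n-V_{n-1}\|\to0$ does not by itself give a limit. We prove that the limit exists.

**Relationship with later work.** The update of $\lambda_n$ is Dinkelbach's method [7]. Inequality (2) is the standard estimate for that method, going back to Schaible [8], and the rate in Lemma-1 is that of Zhang, Liao and Ng [3, Thm. 5.1]. We neither claim this step nor shorten it. Our simplification lies in the passage from it to the statement about matrices.

Ngo, Bellalij and Saad [5] analyze the iteration as Newton's method for $\lambda\mapsto\max g_\lambda$. Convergence of the subspaces, with a local quadratic rate, is proved in [3] when the $d$-th and $(d+1)$-th eigenvalues of $A-\lambda_*B$ differ. The rate is rederived in [6] from the theory of eigenvector-dependent eigenvalue problems. See [12, §2] for a survey. Section 4 uses no derivatives, optimality conditions on manifolds or eigenspace perturbation bounds.

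Without an eigenvalue gap, the closest result we know is [4], which proves superlinear convergence of the values and characterizes the possible limit points. Under rule (3), Theorem-2 gives convergence of the whole matrix sequence and a quadratic rate for the values. Its analytic tool is classical [10][11], but we have not seen it applied in this way to the trace ratio iteration.

## 6. Examples

In both examples, $A$ and $B-A$ are positive semidefinite and $A-\lambda B$ has simple eigenvalues for every $\lambda$. All the stated hypotheses of [1] therefore hold. The examples show that any correct version of the theorem needs some convention in step 3.

### 6.1. Signs must be controlled

Take $d=1$, $A=\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $B=\mathrm{diag}(2,3)$. Then (U) holds. Since $A$ and $B$ have no common eigenvector, solutions at different values of $\lambda$ span different lines. In particular, a solution at $\lambda<\lambda_*$ does not maximize $J$.

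From a non-optimal start, Lemma-1 then gives $\lambda_n<\lambda_{n+1}<\lambda_*$ for all $n$, so the matrices $P_nBP_n$ are all different. Even a single-valued decomposition routine may therefore return signs with $V_n^TV_{n-1}\le0$ at every step. In that case $\|V_n-V_{n-1}\|\ge\sqrt2$ for all $n$.

### 6.2. Ties must be controlled

Take $d=2$, $A=\frac14\mathrm{diag}(3,2,1)$ and $B=I_3$, and let $x_1,x_2$ be the first two coordinate vectors. Every orthonormal basis of their span is a solution at every $\lambda$. Alternating between $[x_1,x_2]$ and $[x_2,x_1]$ is a valid run with aligned signs, yet $\|V_n-V_{n-1}\|=2$. So (U) cannot be dropped from Theorem-1 without a tie-breaking rule such as (3).

## 7. Conclusion

Under the uniqueness premise of the original proof, and with aligned signs, the convergence theorem for the iterative trace ratio algorithm follows from one inequality and one passage to the limit. With the eigenvector rule (3), the same conclusion holds for every symmetric $A$ and positive definite $B$, and the values converge quadratically without an eigenvalue gap.

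## References

[1] H. Wang, S. Yan, D. Xu, X. Tang and T. Huang. Trace ratio vs. ratio trace for dimensionality reduction. *Proc. CVPR*, 2007.

[2] R. R. Meyer. Sufficient conditions for the convergence of monotonic mathematical programming algorithms. *J. Comput. System Sci.* 12:108–121, 1976.

[3] L.-H. Zhang, L.-Z. Liao and M. K. Ng. Fast algorithms for the generalized Foley–Sammon discriminant analysis. *SIAM J. Matrix Anal. Appl.* 31:1584–1605, 2010.

[4] L.-H. Zhang, L.-Z. Liao and M. K. Ng. Superlinear convergence of a general algorithm for the generalized Foley–Sammon discriminant analysis. *J. Optim. Theory Appl.* 157:853–865, 2013.

[5] T. T. Ngo, M. Bellalij and Y. Saad. The trace ratio optimization problem. *SIAM Review* 54:545–569, 2012.

[6] Y. Cai, L.-H. Zhang, Z. Bai and R.-C. Li. On an eigenvector-dependent nonlinear eigenvalue problem. *SIAM J. Matrix Anal. Appl.* 39:1360–1382, 2018.

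[7] W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13:492–498, 1967.

[8] S. Schaible. Fractional programming II: On Dinkelbach's algorithm. *Management Science* 22:868–873, 1976.

[9] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35:652–655, 1949.

[10] F. Rellich. *Perturbation Theory of Eigenvalue Problems*. Gordon and Breach, 1969.

[11] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[12] G. Ferrandi, M. E. Hochstenbach and M. R. Oliveira. A subspace method for large-scale trace ratio problems. arXiv:2402.02920, 2024.
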